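# A Matching Lower Bound for Least Squares Superposition Codes and the Advantage of the Bernoulli Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known bounds for least squares superposition codes on the Gaussian channel charge a penalty when the Gaussian dictionary is replaced by a Bernoulli one. For every dictionary with i.i.d. sub-Gaussian entries, we determine up to a constant factor the ensemble probability that at least a fixed fraction of the $L$ sections is decoded wrongly. The section size is $M=L^a$, and the rate is at least $n^{-1/2}$ below capacity, where $n$ is the code length. The result holds near capacity when $a$ exceeds the constant of Joseph and Barron, and at all rates bounded away from zero when $a$ is large enough. In both cases, at a fixed gap to capacity, the Bernoulli dictionary beats every other such dictionary, including the Gaussian one, by a power of $M$. In these ranges the penalty $O(1/\sqrt L)$ in the error exponent is replaced by a gain of exact order $1/L$.

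## I. Introduction

We ask how the error probability of sparse superposition codes under least squares decoding depends on the distribution of the dictionary. A codeword is a sum of $L$ columns of a random matrix, one from each section of $M$ columns. At code length $n$ and rate $R$ near the capacity $C$, the known bounds have the form

$$2L\exp\{-n(c(C-R)^2-\iota(L))\}.$$

Joseph and Barron [1] proved this with $\iota=0$ for Gaussian entries. For equiprobable signs, Takeishi, Kawakita and Takeuchi [2] obtained $\iota=O(\sqrt{\ln L}/L^{1/4})$, and Takeishi and Takeuchi [3] reduced this to

$$\iota(L)=O(1/\sqrt L).$$

For binomial entries with $k$ trials they later obtained $O(1/\sqrt{kL})$, and left general discrete entries open [4]. These results suggest that a dictionary improves as it approaches the Gaussian one.

We show that the opposite holds. To compare two dictionaries one needs a lower bound, and it must be accurate to less than a power of $n$. We prove upper and lower bounds that agree up to a constant. For example, at a small fixed gap to capacity, with $M=L^a$ and $a$ above the constant of [1], the error probability is of exact order

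$$n^{-(1+\rho)/2}e^{-nF}M^{\gamma}.$$

Here $F$ is the random coding exponent of the i.i.d. Gaussian input and $\rho$ is its Gallager parameter. Only $\gamma$ depends on the entry law. It is zero for Gaussian entries, and among sub-Gaussian laws it is minimized only by equiprobable signs, where it is negative. Thus the true counterpart of $\iota(L)$ is $-\Theta(1/L)$, and no i.i.d. sub-Gaussian dictionary does better.

For independent codewords and a fixed input law, the order of the prefactor is known [6]–[8], and we use the exponential tilting of that literature. The expansion that produces $\gamma$ is the Rényi entropy expansion of Bobkov and Marsiglietti [9]. The new difficulty is that codewords share columns. As in the work of Venkataramanan and Tatikonda on compression [10], we control the words that overlap a given one. Our device is to compare each such word with a convex combination of three extreme cases, which refines the splitting of the test statistic in [1].

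Section II describes the code and the earlier bounds. Section III states the results and derives them from five lemmas, which are proved in Section IV.

## II. Sparse superposition codes

Rates are in nats, and $\varphi_s$ is the density of $N(0,s)$.

### A. Problem setting

The channel adds independent $N(0,1)$ noise to each of $n$ inputs. The average input power is $v$. We put $C=\frac12\ln(1+v)$ and $V=v/(1+v)$.

### B. Coding

The dictionary has $n$ rows and $L$ sections of $M=\lceil L^a\rceil$ columns, where $a$ is fixed. A message selects one column in each section, and their sum is sent. The rate is $R=(L\ln M)/n$.

The entries are independent copies of $h\xi$, where $h=\sqrt{v/L}$. The law $\nu$ of $\xi$ has mean 0 and variance 1. It is sub-Gaussian, meaning that $\mathbb Ee^{s\xi}\le e^{Ks^2}$ for some $K$ and all real $s$. Put $\kappa_3=\mathbb E\xi^3$ and $\kappa_4=\mathbb E\xi^4-3$. The Bernoulli dictionary has $\xi=\pm1$, so $\kappa_3=0$ and $\kappa_4=-2$.

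### C. Decoding

The decoder selects a codeword closest to the output, with ties broken in any way. A mistake is a section in which the wrong column is selected. Fix $\alpha_0\in(0,1)$ and put $l_0=\lceil\alpha_0L\rceil$. Let $P_\nu=e^{-nE_\nu}$ be the probability, over the dictionary and the noise, of at least $l_0$ mistakes.

### D. Performance

The following known result is quoted only for comparison.

**Theorem 1** (Joseph and Barron [1]; Takeishi and Takeuchi [3]). *There are an explicit threshold $a_{v,L}$ and an explicit positive function $h_0$ such that, for $a\ge a_{v,L}$ and $R<C$,*

$$E_\nu\ge h_0(\alpha_0,C-R)-\frac{\ln(2L)}n-\iota(L).$$

*Here $\iota=0$ for the Gaussian dictionary and $\iota(L)=O(1/\sqrt L)$ for the Bernoulli dictionary.*

Since $V<2C<v$, the numbers

$$\omega_1=\max_{0\le\lambda\le1}\Big\{\lambda\Big(\frac v2-C\Big)-\frac{\lambda^2v}2\Big\},\qquad \omega_2=\max_{0\le\lambda\le1}\Big\{\lambda\Big(C-\frac V2\Big)-\frac{\lambda^2V}2\Big\}$$

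are positive. Define $a_v=C/\min\{\omega_1,\omega_2\}$, which exceeds 1. The threshold $a_{v,L}$ is a maximum over $\alpha\in\{1/L,\dots,1-1/L\}$. At $R=C$, its first and last terms tend to $C/\omega_1$ and $C/\omega_2$. Hence every $a$ above the limiting threshold of Theorem 1 at capacity satisfies $a>a_v$.

## III. Main results

For $0<\alpha\le1$ and $0\le\rho\le1$, put $\tau=\alpha v/(1+\rho+\alpha v)$ and

$$\Phi_\alpha(\rho)=\frac\rho2\ln\Big(1+\frac{\alpha v}{1+\rho}\Big)-\rho\alpha R,\qquad \Gamma_\nu(\alpha,\rho)=\frac{\rho\tau^2\big(3\rho\kappa_4+2(1-\rho)\tau\kappa_3^2\big)}{24(1+\rho)}.$$

Let $F(\alpha)$ be the maximum of $\Phi_\alpha$ on $[0,1]$, attained at $\rho_\alpha$. With $\alpha=l/L$, define

$$\gamma_\nu(\alpha)=\frac{\Gamma_\nu(\alpha,\rho_\alpha)}{\alpha R},\qquad \Pi(\rho)=\frac{n^{-\rho/2}}{1+\rho(1-\rho)\sqrt n},$$

$$T_\nu(l)=\binom Ll\Pi(\rho_\alpha)\,e^{-nF(\alpha)}M^{\gamma_\nu(\alpha)}.$$

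Throughout, $L$ is large. The letters $K$ and $c$ denote positive constants that may change between occurrences and do not depend on $L$, $n$ or $l$. We write $f\asymp g$ for $cg\le f\le Kg$.

**Theorem 2.** *Fix $v$, $\alpha_0$ and a sub-Gaussian law $\nu$.*

*(A) For every $a>a_v$ there is $\delta>0$ such that, uniformly for $C-\delta\le R\le C-n^{-1/2}$,*

$$P_\nu\asymp T_\nu(L).$$

*(B) For every $R_0>0$ there is $a_0$ such that, for every $a>a_0$ and uniformly for $R_0\le R\le C-n^{-1/2}$,*

$$P_\nu\asymp T_\nu(l_0)+T_\nu(L).$$

Differentiation gives $-1\le\Phi_\alpha''\le-c$ for $\alpha\ge\alpha_0$. Also $\Phi_\alpha'(0)=C_\alpha-\alpha R$, where $C_\alpha=\frac12\ln(1+\alpha v)\ge\alpha C$. Therefore

$$\min\{1,C_\alpha-\alpha R\}\le\rho_\alpha\le K(C_\alpha-\alpha R).\tag{1}$$

**Corollary 3.** *Let $\nu$ be a sub-Gaussian law other than the Bernoulli law. Suppose that the conditions of (A), or those of (B), hold for both laws. Then*

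$$P_{\rm Ber}\le KM^{-c(C-R)^2}P_\nu .$$

*If $\nu$ is Gaussian, then in case (A), with $\alpha=1$ and $\rho=\rho_1$,*

$$E_{\rm Ber}-E_{\rm Gauss}=\frac{\rho^2\tau^2}{4(1+\rho)L}+O\Big(\frac1n\Big).$$

*In either case, $E_{\rm Ber}-E_{\rm Gauss}\asymp1/L$ when $C-R$ is bounded away from zero.*

*Proof:* We have $\kappa_4+2=\operatorname{Var}(\xi^2)$, which vanishes only for the Bernoulli law. By (1), $\gamma_\nu-\gamma_{\rm Ber}\ge c\rho_\alpha^2\ge c(C-R)^2$. The other factors of $T_\nu$ do not depend on $\nu$. The claims about exponents follow from $(\ln M)/n=R/L$ and $1/n=o(1/L)$. ∎

*Remark 1:* The binomial dictionary with $k$ trials has $\kappa_3=0$ and $\kappa_4=-2/k$. At a fixed rate in the range of Theorem 2, each increase of $k$ therefore costs a power of $M$, although the bound in [4] improves with $k$.

*Remark 2:* In case (A), $F(1)\asymp(C-R)^2$, so $P_\nu\to0$ exactly when $\sqrt n\,(C-R)\to\infty$. The bound in [3] requires a gap of order $n^{-1/4}$.

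*Remark 3:* We do not compute $\delta$ or $a_0$. The theorem concerns ensemble averages, and says nothing about individual dictionaries or efficient decoders.

### A. Tilting and patterns

In both cases $n\asymp L\ln L$. Fix $l\in[l_0,L]$ and $\rho\in[0,1]$, and put $\alpha=l/L$, $b=\alpha v$ and $r=1+\rho$. Let $S_j$ be a sum of $j$ independent entries, and define

$$u_j(w)=\mathbb E\,\varphi_r(w-S_j),\qquad e^{-\Psi(\rho)}=\int u_l^r\Big/\int\varphi_r^r .$$

Thus $\Psi$ is Gallager's function [5] for the input $S_l$.

Let the sent word use column 1 of every section. The *rival* is the word that uses column 2 in the first $l$ sections and column 1 elsewhere. A *row* consists of the following variables at one coordinate: the noise $Z$, the entries $A_1,\dots,A_L$ of the sent columns, and the entries $B_1,\dots,B_l$ of the rival's other columns. Put

$$Y=Z+\sum_{k\le l}A_k,\quad \bar Z=Y-\sum_{k\le l}B_k,\quad \imath=\ln\frac{\varphi_r(Z)}{u_l(Y)},\quad\bar\imath=\ln\frac{\varphi_r(\bar Z)}{u_l(Y)}.$$

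Define a law $Q$ by weighting each of the $n$ rows by $e^{\Psi-\rho\imath+\bar\imath}$, leaving the other columns unchanged. With respect to the entry laws and Lebesgue measure for $Y$, a row has $Q$-density

$$\varphi_r(Z)\varphi_r(\bar Z)u_l(Y)^{\rho-1}\Big/\int u_l^r.$$

This formula gives three facts.

* **(Q1)** The law is invariant under separate permutations of $(A_k)_{k\le l}$ and $(B_k)$, and under exchange of the two lists with $Y$ fixed. The $A_k$ with $k>l$ keep their law and are independent of the rest.
* **(Q2)** The law of $((A_k),Z)$ is at most $K$ times the product law with $Z\sim N(0,r)$, and likewise for $((B_k),\bar Z)$. Hence $Y,Z,\bar Z$ have bounded sub-Gaussian norms, and a signed sum of $m$ distinct entries has sub-Gaussian norm at most $K\sqrt{m/L}$. Also $\sum_{k\le l}A_k^2-b\to0$ in mean square.
* **(Q3)** If $L\to\infty$ and $(b,\rho)$ converges, the central limit theorem and (Q2) show that $(Y,Z,\bar Z)$ converges in law with all moments. In the limit $Y\sim N(0,(r+b)/r)$, and given $Y$, the variables $Y-Z$ and $Y-\bar Z$ are independent $N(\tau Y,\tau r)$.

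From now on, $\rho$ maximizes $\Psi(\rho)-\rho\alpha R$ on $[0,1]$. Put $\Lambda=e^{-n(\Psi(\rho)-\rho\alpha R)}$ and

$$J=\sum_{i=1}^n\imath_i-l\ln M+\tfrac12\ln n,\qquad \bar J=\sum_{i=1}^n\bar\imath_i-l\ln M+\tfrac12\ln n .$$

For any event $\mathcal A$, and any function $f\ge0$ of the sent columns and the noise, the definition of $Q$ gives

$$M^l\Pr[\mathcal A]=\Lambda n^{(1-\rho)/2}\,\mathbb E_Q[e^{\rho J-\bar J};\mathcal A],\qquad \mathbb Ef=\Lambda n^{-\rho/2}\,\mathbb E_Q[e^{\rho J}f].\tag{2}$$

**Lemma 4.** *We have $\rho=\rho_\alpha+O(L^{-2/3})$ and $\binom Ll\Lambda\Pi(\rho)\asymp T_\nu(l)$. Under $Q$, both $J$ and $\bar J$ have mean $\mu+\frac12\ln n$, where $\mu=0$ if $\rho<1$ and $\mu\ge0$ if $\rho=1$.*

**Lemma 5.** *Under $Q$, the probability that $J$ lies in a given unit interval is at most $K/\sqrt n$. The probability that $(J,\bar J)$ lies in a given unit square is at most $K/n$. It is at least $c/n$ if the square is within distance $3\sqrt n$ of the mean.*

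We next classify the words with at most $l$ mistakes. A *pattern* $\pi$ labels each section as *sent* (column 1), *rival* (column 2, allowed only in the first $l$ sections), or *free* (any remaining column). At most $l$ sections have a label other than sent.

Let $j$ be the number of free sections. Let $W_\pi$ be the channel output minus the columns of the other sections; it is a function of the rows. Define

$$H_\pi=j\ln M+\sum_i\ln u_j(W_{\pi,i}).$$

Three patterns are called *pure*:

* $\pi_1$, the pattern of the sent word, with $(j,W)=(0,Z)$;
* $\pi_2$, the pattern of the rival, with $(j,W)=(0,\bar Z)$;
* $\pi_3$, in which the first $l$ sections are free, with $(j,W)=(l,Y)$.

Write $H_k=H_{\pi_k}$. Then $J=H_1-H_3+\frac12\ln n$ and $\bar J=H_2-H_3+\frac12\ln n$.

All other patterns are *mixed*. Let $d(\pi)$ be the Hamming distance from $\pi$ to the nearest pure pattern. There are at most $3^L$ patterns, and at most $3(2L)^d$ of them have $d(\pi)=d$.

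Put $\theta_3=j/l$, let $\theta_2$ be the number of rival sections divided by $l$, and put $\theta_1=1-\theta_2-\theta_3\ge0$. The central quantity is

$$G_\pi=H_\pi-\theta_1H_1-\theta_2H_2-\theta_3H_3 .$$

The terms in $\ln M$ cancel, so $G_\pi$ is a sum of $n$ independent copies of

$$g_\pi=\ln u_j(W_\pi)-\theta_1\ln\varphi_r(Z)-\theta_2\ln\varphi_r(\bar Z)-\theta_3\ln u_l(Y).$$

The next lemma shows that mixed patterns are negligible, even on events of probability $1/n$.

**Lemma 6.** *There is $\lambda_*\in(0,1]$, independent of $a$, with the following property. Suppose that $l=L$, $a>a_v$ and $C-R$ is small enough, or that $l\in\{l_0,L\}$ and $a$ is large enough. Then there are $\lambda_\pi\in[\lambda_*,1]$ for which $\Xi=\sum_{\pi\ \rm mixed}2^{d(\pi)}e^{\lambda_\pi G_\pi}$ satisfies*

$$\mathbb E_Q[\Xi;(J,\bar J)\in\mathcal D]=o(1/n),\qquad \mathbb E_Q[\Xi;J\in\mathcal I]=o(1/\sqrt n),$$

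*uniformly over unit squares $\mathcal D$ and unit intervals $\mathcal I$.*

If a word leaves the residual vector $w$, call $\sum_i\ln\varphi_r(w_i)$ its *score*. The decoder maximizes the score. The sent word has score $H_1$ and the rival has score $H_2$.

Let $\mathcal G$ be the event that $\|W_\pi\|^2\le K_1n$ for all patterns. By (Q2), Chernoff's bound and a union bound, we can fix $K_1$ so that $\mathcal G^c$ has probability at most $e^{-(C+1)n}$ under both the original law and $Q$.

**Lemma 7.** *Given the rows, the probability that some word with pattern $\pi$ has score at least $s$ is at most $e^{H_\pi-s}$. If $j\ge\alpha_0L/2$ and $\|W_\pi\|^2\le K_1n$, it is at most $Kn^{-1/2}e^{H_\pi-s}$. If $\pi$ has no rival section, the same bounds hold under the original law, given only the sent columns and the noise, for the words that are wrong exactly in the free sections.*

The last lemma reduces the intermediate numbers of mistakes to the two extreme ones.

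**Lemma 8.** *Fix $R_0,\delta>0$. If $a$ is large enough, then $\sum_{l=l_0}^LT_\nu(l)\le K(T_\nu(l_0)+T_\nu(L))$ for $R_0\le R\le C-\delta$.*

### B. Proof of the lower bounds in Theorem 2

Let $l=L$ in case (A), and $l\in\{l_0,L\}$ in case (B). We show that $P_\nu\ge cT_\nu(l)$.

Let $\mathcal A$ be the event that the rival scores strictly more than every other word with at most $l$ mistakes. On $\mathcal A$ the decoder makes at least $l$ mistakes. The corresponding events for the $\binom Ll(M-1)^l$ words with exactly $l$ mistakes are disjoint and equally likely. Since we may assume $a>1$, we have $(1-1/M)^l\to1$. By (2),

$$P_\nu\ge\frac12\binom Ll\Lambda n^{(1-\rho)/2}\,\mathbb E_Q[e^{\rho J-\bar J};\mathcal A].\tag{3}$$

Condition on rows for which $\mathcal G$ holds, $\bar J>J$ and $\bar J\ge K_2$, where $K_2$ is a large constant. The rival then beats the sent word. We apply Lemma 7 with $s=H_2$ to the other words. For $\pi_3$ it gives $Ke^{-\bar J}\le1/2$. For a mixed pattern,

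$$H_\pi-H_2=G_\pi+\theta_1(J-\bar J)-\theta_3(\bar J-\tfrac12\ln n)\le G_\pi+\tfrac12\theta_3\ln n .$$

If $\theta_3\ge1/2$, the factor $n^{-1/2}$ in Lemma 7 absorbs $n^{\theta_3/2}$. If $\theta_3<1/2$, then $j\le d(\pi)$, so $n^{\theta_3/2}\le2^{d(\pi)}$. In both cases the probability is at most

$$K2^{d(\pi)}\min\{1,e^{G_\pi}\}\le K2^{d(\pi)}e^{\lambda_\pi G_\pi}.$$

Thus $\mathcal A$ has conditional probability at least $\frac12-K\Xi$.

Let $\mathcal D$ be a unit square in the region $\{\bar J>J,\ \bar J\ge K_2\}$, within distance $3\sqrt n$ of the mean. Lemmas 5 and 6 give

$$Q[\mathcal A,\ (J,\bar J)\in\mathcal D]\ge c/n-o(1/n)-Q[\mathcal G^c]\ge c/(2n).\tag{4}$$

We sum (4) over disjoint squares indexed by the integers $0\le k\le\sqrt n$.

* If $\rho\le1/2$, take $[K_2-k-1,K_2-k)\times[K_2,K_2+1)$. On this square $e^{\rho J-\bar J}\ge ce^{-\rho k}$.
* If $\rho>1/2$, take $[s_k-1,s_k)\times[s_k,s_k+1)$ with $s_k=K_2+\mu+k$. Lemma 4 gives $\mu\ge0$ and $(1-\rho)\mu=0$, so on this square $e^{\rho J-\bar J}\ge ce^{-(1-\rho)k}$.

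In either case the weights add up to at least $c\sqrt n/(1+\rho(1-\rho)\sqrt n)$. By (3) and Lemma 4,

$$P_\nu\ge c\binom Ll\Lambda\Pi(\rho)\asymp T_\nu(l).\qquad∎$$

### C. Proof of the upper bounds in Theorem 2

Here we use only patterns without rival sections, also in the definition of $\mathcal G$. Then $\mathcal G$ depends only on the sent columns and the noise. Since $F\le C$, the probability of $\mathcal G^c$ is negligible in every bound below.

*A given number of mistakes.* Let $l\ge l_0$. Let $f$ be the conditional probability that some word that is wrong exactly in the first $l$ sections scores at least $H_1$. On $\mathcal G$, Lemma 7 gives $f\le K\min\{1,e^{-J}\}$. Summing Lemma 5 over unit intervals gives

$$\mathbb E_Q\min\{e^{\rho J},e^{-(1-\rho)J}\}\le\min\Big\{1,\frac K{\rho(1-\rho)\sqrt n}\Big\}.$$

By (2), Lemma 4 and a union bound over the sets of $l$ sections,

$$\Pr[\text{exactly }l\text{ mistakes}]\le KT_\nu(l).\tag{5}$$

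*Rates near capacity.* Take $l=L$. By (1) and Lemma 4, we can choose $\delta$ so that $C-R\le\delta$ implies $\rho\le\lambda_*\alpha_0/2$. This choice does not depend on $a$. In case (A), decrease $\delta$ further so that Lemma 6 applies.

Now let $f$ be the conditional probability of at least $l_0$ mistakes. The relevant patterns have $\theta_2=0$ and $\theta_3\ge\alpha_0$, and they satisfy

$$n^{-1/2}e^{H_\pi-H_1}\le e^{G_\pi-\theta_3J}.$$

On $\mathcal G\cap\{J>0\}$, Lemma 7 and the inequality $\min\{1,x\}\le x^{\lambda_\pi}$ give $f\le K(1+\Xi)e^{-\lambda_*\alpha_0J}$, where the term 1 accounts for $\pi_3$. For $J\le0$ we use $f\le1$. Lemmas 5 and 6 then yield

$$\mathbb E_Q[e^{\rho J}f;\mathcal G]\le\mathbb E_Q[e^{\rho J};J\le0]+K\,\mathbb E_Q[(1+\Xi)e^{-\lambda_*\alpha_0J/2};J>0]\le\frac K{1+\rho\sqrt n}.$$

By (2) and Lemma 4, $P_\nu\le KT_\nu(L)$. This proves (A), and it proves (B) for $R\ge C-\delta$.

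*The remaining rates.* For $R_0\le R\le C-\delta$ in case (B), sum (5) and apply Lemma 8. ∎

## IV. Proofs of lemmas

We begin with estimates on $u_j$. The argument for the first derivative follows Polyanskiy and Wu [11].

**Lemma 9.** *Let $e_j=\ln u_j-\ln\varphi_{r+jh^2}$. Uniformly in $0\le j\le L$, $r\in[1,2]$ and $w$,*

$$|(\ln u_j)'|\le K(1+|w|),\qquad|\ln u_j|+|(\ln u_j)''|+L|\ln u_{j+1}-\ln u_j|\le K(1+w^2),\tag{6}$$

$$|e_j|+|e_j'|+|e_j''|+L|e_{j+1}-e_j|\le o(1)(1+|w|^3).\tag{7}$$

*Proof:* Jensen's inequality gives $e^{-(w^2+v)/(2r)}\le u_j(w)/\varphi_r(0)\le1$. Let $U=w-S_j$, and let $\mathbb E_w$ be expectation with weight $\varphi_r(U)/u_j(w)$. Then

$$\mathbb E_we^{U^2/(2r)}\le e^{(w^2+v)/(2r)},\qquad\text{and hence}\qquad \mathbb E_wU^2\le w^2+v.$$

The derivative bounds follow from $(\ln u_j)'=-\mathbb E_wU/r$ and $(\ln u_j)''=\operatorname{Var}_w(U)/r^2-1/r$. Further,

$$u_{j+1}(w)/u_j(w)=\mathbb E_w\mathbb E_\xi\exp\{h\xi U/r-h^2\xi^2/(2r)\}.$$

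By Jensen's inequality this is at least $e^{-h^2/(2r)}$. By sub-Gaussianity and Jensen's inequality, it is at most $\mathbb E_we^{Kh^2U^2}\le e^{Kh^2(w^2+v)}$. This proves (6).

Replacing the summands of $S_j$ one at a time by Gaussians shows that $u_j-\varphi_{r+jh^2}$ and its first two derivatives are uniformly $O(jh^3)=o(1)$. Taylor's formula gives $u_{j+1}-u_j=h^2u_j''/2+O(h^3)$, also for Gaussian entries. So the left side of (7) tends to zero uniformly on bounded sets of $w$. By (6) it is at most $K(1+w^2)$ everywhere, and (7) follows. ∎

### A. Proof of Lemma 4

The calculation is that of [9], adapted to a sum smoothed by Gaussian noise. The Fourier transform of $u_l$ is $e^{-rs^2/2}(\mathbb Ee^{ish\xi})^l$. The first factor makes the range $|s|>\ln L$ negligible, so no smoothness of $\nu$ is needed. Expanding in cumulants on the remaining range and inverting gives, uniformly in $w$,

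$$u_l(w)=\varphi_{r+b}(w)\Big(1+q\big(w/\sqrt{r+b}\big)\Big)+O(L^{-3/2}),$$

$$q=\frac{k_3}6\mathrm{He}_3+\frac{k_4}{24}\mathrm{He}_4+\frac{k_3^2}{72}\mathrm{He}_6.$$

Here $\mathrm{He}_k$ are the monic Hermite polynomials, $k_3=\kappa_3\tau^{3/2}/\sqrt l$ and $k_4=\kappa_4\tau^2/l$.

In $\int u_l^r$, the range $|w|>\ln L$ is negligible by sub-Gaussianity. On the rest we expand $(1+q)^r$. With $N\sim N(0,1/r)$, we obtain

$$\frac{\int u_l^r}{\int\varphi_{r+b}^r}=1+r\,\mathbb Eq(N)+\frac{r\rho k_3^2}{72}\,\mathbb E\,\mathrm{He}_3(N)^2+O(L^{-4/3}).$$

The means of $\mathrm{He}_3$, $\mathrm{He}_4$, $\mathrm{He}_6$ and $\mathrm{He}_3^2$ at $N$ are $0$, $3\rho^2/r^2$, $-15\rho^3/r^3$ and $3(2+3\rho^2)/r^3$. The correction is therefore

$$\frac{\rho^2k_4}{8r}+\frac{\rho(1-\rho)k_3^2}{12r}=\frac{\Gamma_\nu(\alpha,\rho)}l.$$

Since $\int\varphi_{r+b}^r/\int\varphi_r^r=(1+b/r)^{-\rho/2}$, we have, uniformly for $\rho\in[0,1]$,

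$$\Psi(\rho)-\rho\alpha R=\Phi_\alpha(\rho)-\Gamma_\nu(\alpha,\rho)/l+O(L^{-4/3}).$$

For the maximizer $\rho$, strong concavity of $\Phi_\alpha$ gives $c(\rho-\rho_\alpha)^2\le K|\rho-\rho_\alpha|/L+KL^{-4/3}$. Hence $\rho-\rho_\alpha=O(L^{-2/3})$, and the maximum is $F(\alpha)-\Gamma_\nu(\alpha,\rho_\alpha)/l+O(L^{-4/3})$. Since $nL^{-4/3}\to0$ and $n/l=(\ln M)/(\alpha R)$, we get $\binom Ll\Lambda\Pi(\rho)\asymp T_\nu(l)$.

By (1), $\rho_\alpha\ge\alpha_0n^{-1/2}$, so $\rho>0$. Differentiating

$$e^{-\Psi}=\int\big(\mathbb E\,\varphi_1(y-S_l)^{1/r}\big)^rdy$$

gives $\Psi'(\rho)=\mathbb E_Q\imath$, and $\mathbb E_Q\bar\imath$ is the same by (Q1). Thus $\mu=n(\Psi'(\rho)-\alpha R)$. The last claim is now the optimality condition for $\rho$. ∎

### B. Proof of Lemma 5

We use Stone's method [12]. It suffices to treat sequences along which $(b,\rho)$ converges. By (Q3) and Lemma 9, $(\imath,\bar\imath)$ converges in law with all moments. The limit has a density, because given $Y$ its components are nonconstant quadratic functions of independent Gaussians.

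The characteristic functions converge uniformly on compact sets, and third moments are bounded. Hence, on any fixed compact set, their moduli are eventually at most $e^{-c|s|^2}$.

Let $\Sigma$ be $(J,\bar J)$ minus its mean, and let $p$ be the limiting normal density of $\Sigma/\sqrt n$. For any Schwartz function $\psi$ with compactly supported Fourier transform, Fourier inversion and dominated convergence give

$$n\,\mathbb E_Q\psi(\Sigma-x)=p(x/\sqrt n)\int\psi+o(1),\quad\text{uniformly in }x.$$

Take a real function $\chi$ of this class with $|\chi|\le\chi(0)=1$, and let $s$ be large. Then $2\chi(x/s)^2$ majorizes the indicator of the centered unit square. The function $(1-4|x|^2)\chi(sx)^2$ minorizes that indicator and has positive integral. This proves the claims for squares. The same argument in one dimension proves the claim for intervals. ∎

### C. Proof of Lemma 6

Fix a mixed pattern, and write $g=g_\pi$, $W=W_\pi$ and $\eta=d(\pi)/L$. Let $x,z,z'$ be $h^2$ times the numbers of free, rival and sent sections among the first $l$. Let $y$ be $h^2$ times the number of other free sections, and put $t=x+y$. Then $x+z+z'=b$ and $t\le b$.

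Let a nearest pure pattern have $j_0$ free sections and residual $W_0$. The difference $\zeta=W-W_0$ is a signed sum of $m\le2d(\pi)$ distinct entries. Also $|j-j_0|\le d(\pi)$, and the weights $\theta_k$ of the other two pure patterns total at most $d(\pi)/l$. Below, $o(\eta)$ means $\eta$ times a quantity that tends to zero uniformly as $L\to\infty$.

*Step 1: size of $g$.* By (6),

$$|g|\le K(1+|W_0|+|\zeta|)|\zeta|+K\eta(1+Y^2+Z^2+\bar Z^2).$$

So (Q2) gives $\mathbb E_Q\exp\{|g|/(K\sqrt\eta)\}\le2$. In particular $\mathbb E_Qg^2\le K\eta$, and for $0\le\lambda\le c/\sqrt\eta$,

$$\ln\mathbb E_Qe^{\lambda g}\le\lambda\mathbb E_Qg+\tfrac12\lambda^2\mathbb E_Qg^2+K\lambda^3\eta^{3/2}.\tag{8}$$

*Step 2: mean of $g$.* We claim that $-2\mathbb E_Qg=D+o(\eta)$, where

$$D=\ln\Big(1+\frac tr\Big)-\frac tb\ln\Big(1+\frac br\Big)+\frac{\rho\big((r+t)^2-(r+x)^2\big)}{r(r+b)(r+t)}+\frac{2zz'}{(r+b)(r+t)}.\tag{9}$$

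Split $g=g_0+g_1$ according to $\ln u_j=\ln\varphi_{r+jh^2}+e_j$. By (7) and Taylor's formula, $g_1$ equals $e_{j_0}'(W_0)\zeta$ plus a term of mean square norm $o(\eta)$. For $k\le l$, (Q1) gives

$$\mathbb E_Q[e_{j_0}'(W_0)A_k]=\mathbb E_Q[e_{j_0}'(W_0)(Y-Z)]/l=o(1/L).$$

The same bound holds for $B_k$, and the expectation is zero for $k>l$. Hence $\mathbb E_Qg_1=o(\eta)$. Next,

$$-2\mathbb E_Qg_0=\ln\Big(1+\frac tr\Big)-\frac tb\ln\Big(1+\frac br\Big)+\frac{\mathbb E_QW^2}{r+t}-\Big(1-\frac tb\Big)\frac{\mathbb E_QZ^2}r-\frac tb\,\frac{\mathbb E_QY^2}{r+b}.\tag{10}$$

Substitute $W^2=W_0^2+2W_0\zeta+\zeta^2$ and use $\mathbb E_Q\bar Z^2=\mathbb E_QZ^2$. The moments $\mathbb E_QZ^2$ and $\mathbb E_QY^2$ then have coefficients $O(\eta)$. For $k\ne k'$ at most $l$, consider

$$l\,\mathbb E_QW_0A_k,\qquad l\,\mathbb E_QA_k^2,\qquad l^2\,\mathbb E_QA_kA_{k'},\qquad l^2\,\mathbb E_QA_kB_{k'}=l^2\,\mathbb E_QA_kB_k$$

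and their counterparts for $B$. By (Q1), these are bounded linear combinations of $\mathbb E_Q\sum_{k\le l}A_k^2$ and second moments of $(Y,Z,\bar Z)$. By (Q2) and (Q3), they differ by $o(1)$ from their values for Gaussian entries. Therefore (10) differs by $o(\eta)$ from its value for Gaussian entries.

For Gaussian entries the law in (Q3) is exact. For all $k,k'\le l$ it gives

$$\mathbb E_QY^2=\frac{r+b}r,\qquad\mathbb E_QZ^2=\frac{r(1+b)}{r+b},\qquad\mathbb E_QYA_k=\frac{h^2}r,$$

$$\mathbb E_QA_kB_{k'}=\frac{h^4}{r(r+b)},\qquad\mathbb E_QA_kA_{k'}=h^2\mathbf 1_{k=k'}-\frac{\rho h^4}{r(r+b)}.$$

Now $W$ is $Y$, minus the sent and rival entries of the first $l$ sections, plus the $A_k$ of the free sections with $k>l$. Hence

$$\mathbb E_QW^2=r+t-\frac{\rho(r+x)^2}{r(r+b)}+\frac{2zz'}{r+b}.$$

Inserting this in (10) gives (9).

*Step 3: a bound for all patterns.* Strong concavity of the logarithm gives $D\ge c(t(b-t)+zz'+\rho y)$. If $l=L$, then $y=0$. If $l=l_0$, then $\rho\ge c$ by (1) and Lemma 4, because $C_{\alpha_0}>\alpha_0C$.

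Put $z_*=\max\{x,z,z'\}$, so that $v\eta=b-z_*+y$. We have

$$t(b-t)+zz'+by\ge x(b-x)+zz'\ge z_*(b-z_*)\ge b(b-z_*)/3.$$

Thus $D\ge c\eta$. By (8), there are $\lambda_0\in(0,1]$ and $c_0>0$, independent of $a$, such that

$$\mathbb E_Qe^{\lambda_0G_\pi}\le e^{-c_0n\eta}\le L^{-c_0a\,d(\pi)/C}.\tag{11}$$

*Step 4: the constant near capacity.* Let $l=L$. By (7), $g$ equals $-W_0\zeta/(r+j_0h^2)$ plus a term of mean square norm $O(\eta)+o(\sqrt\eta)$. By (Q1) and (Q2), each diagonal term of $\mathbb E_QW_0^2\zeta^2$ is $h^2(\mathbb E_QW_0^2+o(1))$, and each off-diagonal term is $O(L^{-2})$. Hence

$$\mathbb E_Qg^2=\frac{mh^2\,\mathbb E_QW_0^2}{(r+j_0h^2)^2}+O(\eta^{3/2})+o(\eta).$$

In the rest of this step we omit errors of size $\eta\,(O(\rho+\sqrt\eta)+o(1))$. Let $\lambda_1$ and $\lambda_2$ attain $\omega_1$ and $\omega_2$. Then $\lambda_1=\frac12-C/v\le V/2$ and $\omega_1=v\lambda_1^2/2$.

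If $\pi_1$ is nearest, then $x+z=v\eta$, $D=x(1-2C/v)+2Vz$ and $\mathbb E_Qg^2=x+2z$. At $\lambda=\lambda_1$, the right side of (8) is

$$-x\lambda_1^2/2-z\lambda_1(V-\lambda_1)\le-\omega_1\eta.$$

If $\pi_2$ is nearest, exchange $z$ and $z'$. If $\pi_3$ is nearest, then $z+z'=v\eta$, $D=(2C-V)\eta$ and $\mathbb E_Qg^2=V\eta$. At $\lambda=\lambda_2$, the right side of (8) is then $-\omega_2\eta$.

Recall that $n\eta\ge a\,d(\pi)(\ln L)/C$. So for $a>a_v$ there are $\epsilon,\eta_0>0$ such that, if $C-R$ is small enough and $\eta\le\eta_0$, a choice $\lambda_\pi\in\{\lambda_1,\lambda_2\}$ gives

$$\mathbb E_Qe^{\lambda_\pi G_\pi}\le L^{-(1+\epsilon)d(\pi)}.\tag{12}$$

For $\eta>\eta_0$ take $\lambda_\pi=\lambda_0$. In the second case of the lemma, take $\lambda_\pi=\lambda_0$ and $a\ge2C/c_0$. Then (11) gives (12) for every mixed pattern, with $\epsilon=\eta_0=1$. Put $\lambda_*=\min\{\lambda_0,\lambda_1,\lambda_2\}$.

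*Step 5: summation.* Fix an integer $d_0>2/\epsilon$. By (11) and (12), the patterns with $d(\pi)>d_0$ contribute at most

$$3\sum_{d>d_0}(4L^{-\epsilon})^d+6^Le^{-c_0\eta_0n}=o(1/n)$$

to $\mathbb E_Q\Xi$. For $d(\pi)\le d_0$, let $Q_\pi$ be $Q$ with each row weighted by $e^{\lambda_\pi g}/\mathbb E_Qe^{\lambda_\pi g}$. By Step 1, this weight tends to 1 in mean square. The limit of $(\imath,\bar\imath)$ and of its moments is therefore unchanged, and the proof of Lemma 5 applies to $Q_\pi$. Hence

$$\mathbb E_Q[e^{\lambda_\pi G_\pi};(J,\bar J)\in\mathcal D]=\mathbb E_Qe^{\lambda_\pi G_\pi}\cdot Q_\pi[(J,\bar J)\in\mathcal D]\le KL^{-(1+\epsilon)d(\pi)}/n.$$

These patterns contribute $O(L^{-\epsilon}/n)$ in total. For intervals, the same argument gives $O(L^{-\epsilon}/\sqrt n)$. ∎

### D. Proof of Lemma 7

The argument is a variant of [13, Lemma 47]. Fix $w=W_\pi$. In each case there are at most $M^j$ words, and the $j$ free columns of each word are independent of the conditioning. For one word, the probability of a score at least $s$ is

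$$\prod_iu_j(w_i)\cdot\mathbb E[e^{-\Sigma};\Sigma\ge s],\qquad\Sigma=\sum_i\ln\varphi_r(U_i).$$

Here the $U_i$ are independent and have the weighted laws at $w_i$ from the proof of Lemma 9. The expectation is at most $e^{-s}$, which gives the first bound.

Under the additional hypotheses, at least half of the indices satisfy $w_i^2\le2K_1$. For these, the central limit theorem shows that $\{|U_i|\le1\}$ and $\{|U_i|\ge3\}$ both have probability at least $c$. So $\ln\varphi_r(U_i)$ lies in any unit interval with probability at most $1-c$.

We now use the Kolmogorov–Rogozin inequality [14]. If independent variables lie in any unit interval with probabilities at most $q_i$, it bounds the same probability for their sum by $K(\sum_i(1-q_i))^{-1/2}$. For $\Sigma$ this is at most $K/\sqrt n$. Summing over the intervals $[s+k,s+k+1)$, $k\ge0$, gives the second bound. ∎

### E. Proof of Lemma 8

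We first show that $\ln F$ is a strictly concave function of $\ln\alpha$. Note that $F>0$ for $R<C$. Put $s=1/(1+\rho)\in[1/2,1)$. For $E>0$, the inequality $\Phi_\alpha(\rho)\ge E$ is equivalent to

$$\frac{\exp\{2\alpha R+2Es/(1-s)\}-1}{\alpha vs}\le1.\tag{13}$$

The left side is a series of monomials in $\alpha,s,E$ with positive coefficients. It is therefore convex in $(\ln\alpha,\ln s,\ln E)$. The series contains $1/s$ and $\alpha/s$, so the convexity is strict along every segment on which $\alpha$ varies. Join the optimal triples for two values of $\alpha$ by such a segment. Then (13) is strict at interior points, which proves the strict concavity.

Parametrize $\ln\alpha$, for $\alpha\in[l_0/L,1]$, affinely by $\theta\in[0,1]$, and put $\psi(\theta)=\ln F(\alpha)$. Choose the direction so that $\Delta=\psi(1)-\psi(0)\ge0$. By compactness, the excess of $\psi(1/2)$ over the chord is bounded below, uniformly in $R\in[R_0,C-\delta]$ and large $L$. So for some $c_1>0$,

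$$\psi(\theta)\ge\psi(0)+\Delta\theta+c_1\min\{\theta,1-\theta\}.$$

If $\theta\le1/2$ or $\Delta\ge c_1/2$, this gives $\psi(\theta)\ge\psi(0)+c_1\theta/2$. Otherwise it gives $\psi(\theta)\ge\psi(1)+c_1(1-\theta)/2$. Hence for each $l$ there is $l_*\in\{l_0,L\}$ such that, with $d=|l-l_*|$,

$$F(l/L)\ge F(l_*/L)+c_2d/L,$$

where $c_2>0$ does not depend on $a$.

We also have $\binom Ll\le L^d\binom L{l_*}$ and $1/(2n)\le\Pi\le1$. Strong concavity of $\Phi_\alpha$ makes $\rho_\alpha$, and hence $\gamma_\nu(\alpha)$, Lipschitz in $\alpha$. So the ratio of the two powers of $M$ is at most $M^{Kd/L}\le2^d$. Altogether,

$$T_\nu(l)\le2n\,(2L^{1-c_2a/C})^d\,T_\nu(l_*).$$

For $a\ge4C/c_2$, the sum of these coefficients over $d\ge1$ tends to zero. ∎
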